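# A short proof of strong convergence for systems of split mixed equilibrium and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karahan and Ugwunnadi studied a Halpern-type iteration in real Hilbert spaces for a finite system of monotone split mixed equilibrium problems and countably many demiclosed demimetric mappings. Their theorem says that, if a common solution exists and standard conditions on the bifunctions and parameters hold, every sequence generated by the iteration converges strongly to the solution nearest to the anchor. We give a short self-contained proof of the full theorem. The proof reads the anchoring step as a penalty method. It needs no preliminary bound on the iterates, no division into cases, no auxiliary lemma on real sequences and no variational characterization of the projection.

**Keywords:** Split problem, Mixed equilibrium problem, Demimetric mapping, Halpern iteration, Strong convergence

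**2020 MSC:** 47H09, 47J25

## 1 Introduction and Preliminaries

Throughout, $H$, $H_1$ and $H_2$ are real Hilbert spaces. The arrows $\to$ and $\rightharpoonup$ stand for strong and weak convergence, and $\operatorname{Fix}(S)$ is the fixed point set of a mapping $S$. If a set $\Gamma$ has exactly one point nearest to $u$, that point is written $P_\Gamma u$.

**Definition 1.1.** Let $D\subset H$ be nonempty, closed and convex. A mapping $S:D\to H$ is called

1. *$k$-demimetric* [17], where $k<1$, if $\operatorname{Fix}(S)\ne\emptyset$ and
$$\langle x-q,x-Sx\rangle\ge\frac{1-k}{2}\|x-Sx\|^2,\qquad x\in D,\ q\in\operatorname{Fix}(S);\tag{1.1}$$
2. *demiclosed* if $v_n\in D$, $v_n\rightharpoonup z$ and $v_n-Sv_n\to0$ imply $Sz=z$;
3. *generalized hybrid* [11] if, for some real $\lambda,\mu$ and all $x,y\in D$,
$$\lambda\|Sx-Sy\|^2+(1-\lambda)\|x-Sy\|^2\le\mu\|Sx-y\|^2+(1-\mu)\|x-y\|^2.$$

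Given a closed convex set $K\subset H$, a bifunction $F:K\times K\to\mathbb R$ and a function $\varphi:K\to\mathbb R\cup\{+\infty\}$, the mixed equilibrium problem asks for a point of
$$MEP(F,\varphi)=\{q\in K\cap\operatorname{dom}\varphi:\ F(q,y)+\varphi(y)-\varphi(q)\ge0\ \text{ for all }y\in K\}.$$
The case $\varphi=0$ is the equilibrium problem of Blum and Oettli [3]. In 2012, He [9] coupled two equilibrium problems through a bounded linear operator $A:H_1\to H_2$. Systems of such split problems were treated by Ugwunnadi and Ali [18], and split mixed problems by Onjai-uea and Phuengrattana [14] and Rizvi [15]. Komiya and Takahashi [12] applied Halpern's iteration [8] to infinite families of demimetric mappings.

In 2023, Karahan and Ugwunnadi [10] combined these settings in the algorithm
$$\begin{cases}
u_n=J_{1,n}J_{2,n}\cdots J_{N,n}x_n,\qquad J_{i,n}=T^{F_i}_{r_n}\big(I-\gamma A^*(I-T^{G_i}_{r_n})A\big),\\
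y_n=(1-\beta_n)u_n+\beta_n\sum_{m=1}^\infty\eta_mS_mu_n,\\
x_{n+1}=\alpha_nu+(1-\alpha_n)\big((1-\delta)x_n+\delta y_n\big).
\end{cases}\tag{1.2}$$
Here $T_r^{F_i}$ and $T_r^{G_i}$ are the resolvents recalled in Section 2, and the $S_m$ are demimetric and demiclosed. Under hypotheses that imply those of Theorem 3.1 below, they proved that $x_n\to P_\Gamma u$, where $\Gamma$ is the common solution set. Their proof has six steps and two cases. It quotes the sequence lemmas of Maingé [13] and Xu [19], and further lemmas on projections, resolvents and demimetric mappings.

The shortest alternative that we know goes through strongly quasinonexpansive sequences of mappings. One checks that this property and a demiclosedness condition survive the operations in (1.2), using results such as those of [4, 5]. One then applies the general convergence theorem of Aoyama, Kimura and Kohsaka [2, Theorem 4.1]; see also [1, Theorem 2.12]. Much of the work is then inside that theorem. The usual proofs of such theorems bound the iterates, invoke the variational inequality for $P_\Gamma u$, and finish with Maingé's and Xu's lemmas or with their combination in [16].

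In this paper, that machinery is replaced by one observation. Write $x_{n+1}=\alpha_nu+(1-\alpha_n)z_n$, and let $R_n$ be the sum of the squared residuals in the $n$th iteration. The exact formula for $\|x_{n+1}-P_\Gamma u\|^2$ contains a negative multiple of $\|u-z_n\|^2$. Keeping this term produces the quantity
$$E_n=\|u-z_n\|^2+\frac{c}{\alpha_n}R_n,\qquad c>0,$$
which is the squared distance to the anchor plus a penalty for infeasibility. Along any subsequence on which $E_n$ is bounded, $z_n$ is bounded and $R_n\to0$. Hence $\liminf E_n\ge\operatorname{dist}(u,\Gamma)^2$, and strong convergence follows by iterating one scalar inequality.

Several ingredients are known. Lemma 2.1 is Minty's classical argument, as used for equilibrium problems in [3, 7]. The estimates in Step 1 are standard (compare [4, 5]). Dividing a residual by $\alpha_n$ is also an established device, and has been used with Xu's lemma to avoid case distinctions. The closest instance we found is in Colao and Foglia's analysis of an anchored gradient method [6, equation (3.4)]. After completing a square, their quantity is essentially the analogue of $E_n-\operatorname{dist}(u,\Gamma)^2$. They use it in one of the two cases of a Maingé argument, together with boundedness of the iterates and the projection inequality. Our contribution is to let the lower bound on $E_n$ carry the whole convergence proof.

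## 2 Preliminaries

We use only textbook facts about Hilbert spaces. Bounded sequences have weakly convergent subsequences, and bounded linear operators preserve weak convergence. Closed convex sets are weakly closed, and convex lower semicontinuous functions are weakly lower semicontinuous. The spectral radius of $A^*A$ is $L=\|A\|^2=\|A^*\|^2$. We also use
$$\|x-th-p\|^2=\|x-p\|^2-2t\langle x-p,h\rangle+t^2\|h\|^2,\tag{2.1}$$
$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2,\tag{2.2}$$
and, for a bounded sequence $\{h_m\}$ and positive weights $\eta_m$ with sum $1$,
$$\Big\|\sum_m\eta_mh_m\Big\|^2\le\sum_m\eta_m\|h_m\|^2.\tag{2.3}$$

Let $K\subset H$ be nonempty, closed and convex, and let $\varphi:K\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. The assumptions on $F:K\times K\to\mathbb R$ are that, for all $x,y,z\in K$,

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

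(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

For $r>0$ and $v\in H$, the resolvent relation $w=T_r^Fv$ means that $w\in K\cap\operatorname{dom}\varphi$ and
$$F(w,y)+\varphi(y)-\varphi(w)+\frac1r\langle y-w,w-v\rangle\ge0,\qquad y\in K.\tag{2.4}$$
Nothing about resolvents will be used beyond this definition. In particular, $q\in MEP(F,\varphi)$ is the same statement as $q=T_1^Fq$.

**Lemma 2.1.** Assume (A1)–(A4).

(i) If $w=T_r^Fv$ and $q\in MEP(F,\varphi)$, then $\langle v-q,v-w\rangle\ge\|v-w\|^2$.

(ii) If $w_n=T_{r_n}^Fv_n$, $\liminf r_n>0$, $v_n\rightharpoonup z$ and $v_n-w_n\to0$, then $z\in MEP(F,\varphi)$.

**Proof.** By (A2) and (2.4), $w=T_r^Fv$ implies
$$F(y,w)+\varphi(w)-\varphi(y)\le\frac1r\langle w-y,v-w\rangle,\qquad y\in K\cap\operatorname{dom}\varphi.\tag{2.5}$$

(i) For $y=q$ the left side is nonnegative. So $\langle w-q,v-w\rangle\ge0$, which is the claim.

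(ii) Since $w_n\rightharpoonup z$, we have $z\in K$. Weak lower semicontinuity in (2.5) gives $F(y,z)+\varphi(z)\le\varphi(y)$ for all $y\in K\cap\operatorname{dom}\varphi$; in particular $\varphi(z)<\infty$. Fix such a $y$ and apply this inequality to $y_t=ty+(1-t)z$, where $0<t<1$. Convexity of $\varphi$ gives $F(y_t,z)\le t(\varphi(y)-\varphi(z))$. By (A1) and (A4),
$$0\le tF(y_t,y)+(1-t)F(y_t,z)\le t\big[F(y_t,y)+(1-t)(\varphi(y)-\varphi(z))\big].$$
Divide by $t$ and let $t\downarrow0$. By (A3), $F(z,y)+\varphi(y)-\varphi(z)\ge0$. This also holds trivially when $\varphi(y)=+\infty$. □

**Definition 2.2** ([10]). For $1\le i\le N$, let $(C_i,F_i,\varphi_i)$ in $H_1$ and $(Q_i,G_i,\phi_i)$ in $H_2$ be triples of the same kind as $(K,F,\varphi)$. Let $A:H_1\to H_2$ be bounded and linear. The system of split mixed equilibrium problems has the solution set
$$SSMEP=\{x\in H_1:\ x\in MEP(F_i,\varphi_i)\text{ and }Ax\in MEP(G_i,\phi_i)\text{ for }1\le i\le N\}.$$

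## 3 Main Results

The recursion below is (1.2), with names given to its intermediate points.

**Theorem 3.1.** In the setting of Definition 2.2, let every $F_i$ and $G_i$ satisfy (A1)–(A4). Let $D\subset H_1$ be closed and convex, and let $S_m:D\to H_1$ be $k_m$-demimetric and demiclosed for each $m\in\mathbb N$. Suppose that
$$\Gamma=SSMEP\cap\bigcap_{m=1}^\infty\operatorname{Fix}(S_m)\ne\emptyset.$$
Let $u,x_1\in H_1$, $0<\delta\le1$, $\gamma>0$ and $\gamma L<2$, where $L=\|A\|^2$. Assume that

(i) $0<\alpha_n<1$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

(ii) $0<a\le\beta_n\le b<1-k$, where $k=\sup_mk_m$;

(iii) $\eta_m>0$ and $\sum_m\eta_m=1$;

(iv) $r_n>0$ and $\liminf r_n>0$.

Let $\{x_n\}$ be a sequence generated by
$$\begin{cases}
u_{n,N}=x_n,\\
v_{n,i}=u_{n,i}-\gamma A^*(I-T^{G_i}_{r_n})Au_{n,i},\quad u_{n,i-1}=T^{F_i}_{r_n}v_{n,i}\qquad(i=N,\dots,1),\\
u_n=u_{n,0},\quad y_n=(1-\beta_n)u_n+\beta_n\sum_m\eta_mS_mu_n,\\
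z_n=(1-\delta)x_n+\delta y_n,\\
x_{n+1}=\alpha_nu+(1-\alpha_n)z_n,
\end{cases}\tag{3.1}$$
where it is understood that the resolvent values exist and $u_n\in D$. Then $\Gamma$ has a unique point $P_\Gamma u$ nearest to $u$, and $x_n\to P_\Gamma u$.

**Proof.** Demiclosedness and Lemma 2.1(ii), applied with zero residuals, show that $\Gamma$ is weakly sequentially closed. Hence $\Gamma$ has a point $p$ nearest to $u$, namely any weak cluster point of a minimizing sequence. We show that $x_n\to p$ for every such $p$, which also proves uniqueness.

**Step 1. The residual estimate.** Put
$$e_{n,i}=(I-T^{G_i}_{r_n})Au_{n,i},\qquad f_{n,i}=v_{n,i}-u_{n,i-1},\qquad g_{n,m}=u_n-S_mu_n.$$
Lemma 2.1(i) and (1.1) give
$$\langle u_{n,i}-p,A^*e_{n,i}\rangle\ge\|e_{n,i}\|^2,\qquad\langle v_{n,i}-p,f_{n,i}\rangle\ge\|f_{n,i}\|^2,\qquad\langle u_n-p,g_{n,m}\rangle\ge\tfrac{1-k}2\|g_{n,m}\|^2.$$
Inserting each of these in (2.1), we get
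$$\begin{aligned}
\|v_{n,i}-p\|^2&\le\|u_{n,i}-p\|^2-\gamma(2-\gamma L)\|e_{n,i}\|^2,\\
\|u_{n,i-1}-p\|^2&\le\|v_{n,i}-p\|^2-\|f_{n,i}\|^2,\\
\|u_n-\beta_ng_{n,m}-p\|^2&\le\|u_n-p\|^2-a(1-k-b)\|g_{n,m}\|^2.
\end{aligned}$$
The last line shows that $\{g_{n,m}\}_m$ is bounded, so the series $y_n=\sum_m\eta_m(u_n-\beta_ng_{n,m})$ converges absolutely. Average the last line over $m$ by (2.3), and add the first two lines for all $i$. The sum telescopes to $\|y_n-p\|^2\le\|x_n-p\|^2-c_0R_n$, where $c_0=\min\{\gamma(2-\gamma L),\,1,\,a(1-k-b)\}>0$ and
$$R_n=\sum_{i=1}^N\big(\|e_{n,i}\|^2+\|f_{n,i}\|^2\big)+\sum_{m=1}^\infty\eta_m\|g_{n,m}\|^2.$$
With $c=\delta c_0$, convexity of $\|\cdot\|^2$ now gives
$$\|z_n-p\|^2\le\|x_n-p\|^2-cR_n.\tag{3.2}$$

**Step 2. If $R_n\to0$ and $z_n\rightharpoonup z$ along a subsequence, then $z\in\Gamma$.** All limits in this step are taken along that subsequence. Each of $e_{n,i}$, $f_{n,i}$ and $g_{n,m}$ tends to $0$, and $\|y_n-u_n\|^2\le b^2R_n\to0$ by (2.3). So the differences of consecutive points in the finite list
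$$x_n=u_{n,N},\ v_{n,N},\ u_{n,N-1},\ \dots,\ v_{n,1},\ u_{n,0}=u_n,\ y_n$$
tend to $0$. Since $z_n$ lies between $x_n$ and $y_n$, all these points converge weakly to $z$, and $Au_{n,i}\rightharpoonup Az$. Lemma 2.1(ii), applied to $v_{n,i}$ and to $Au_{n,i}$, gives $z\in SSMEP$. Demiclosedness gives $S_mz=z$ for every $m$.

**Step 3. Convergence.** Put
$$s_n=\|x_n-p\|^2,\qquad d=\|u-p\|,\qquad E_n=\|u-z_n\|^2+\frac c{\alpha_n}R_n.$$
By (2.2) and (3.2),
$$\begin{aligned}
s_{n+1}&=\alpha_nd^2+(1-\alpha_n)\|z_n-p\|^2-\alpha_n(1-\alpha_n)\|u-z_n\|^2\\
&\le(1-\alpha_n)s_n+\alpha_n\big[d^2-(1-\alpha_n)E_n\big].
\end{aligned}\tag{3.3}$$

We claim that $\liminf E_n\ge d^2$. Suppose that $E_n\to\ell<\infty$ along a subsequence. On it, $z_n$ is bounded and $R_n\le\alpha_nE_n/c\to0$. A further subsequence of $z_n$ converges weakly to some $z$, and $z\in\Gamma$ by Step 2. Therefore $d^2\le\|u-z\|^2\le\ell$, which proves the claim.

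Let $\varepsilon>0$. By the claim and $\alpha_n\to0$, the bracket in (3.3) is at most $\varepsilon$ from some index $n_0$ on. Thus $s_{n+1}-\varepsilon\le(1-\alpha_n)(s_n-\varepsilon)$ for $n\ge n_0$, and so
$$s_{n+1}-\varepsilon\le s_{n_0}\prod_{j=n_0}^n(1-\alpha_j)\le s_{n_0}\exp\Big(-\sum_{j=n_0}^n\alpha_j\Big)\longrightarrow0.$$
As $\varepsilon$ was arbitrary, $x_n\to p$. □

**Corollary 3.2.** Theorem 3.1 remains true, with $k=0$, if the $S_m$ are assumed to be generalized hybrid instead of demimetric and demiclosed.

**Proof.** We verify two known properties of a generalized hybrid mapping $S$ with a fixed point $q$ (see [11]). Taking $x=q$ in Definition 1.1(3) gives $\|Sy-q\|\le\|y-q\|$, which is (1.1) with $k=0$. Next, let $v_n\rightharpoonup z$ and $v_n-Sv_n\to0$. Taking $x=v_n$ and $y=z$ gives $\|v_n-Sz\|^2-\|v_n-z\|^2\le o(1)$. The left side tends to $\|z-Sz\|^2$, so $Sz=z$. □

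**Remark 3.3.** Theorem 3.1 of [10] is the case $D=\bigcap_iC_i$, $u,x_1\in D$, $\delta<1$, $\beta_n<1$ and $\gamma L<1$. That theorem also assumes a coercivity condition (A5), a boundedness condition (A6) and upper semicontinuity of $G_i$ in its first argument. The convergence proof above uses none of these. Conditions (A5) and (A6) serve in [10] to ensure that the resolvents exist.

Two conventions implicit in [10] have been made explicit. First, "demiclosed" means that $I-S_m$ is demiclosed at $0$, as in Step 4 of the proof there. Second, the expression $S_mu_n$ presupposes $u_n\in D$. Since $u_n\in C_1$, this is automatic when $D\supset C_1$.

## 4 Applications

### 4.1 Application to Systems of Split Variational Inequality Problems

Let $U_i:C_i\to H_1$ and $V_i:Q_i\to H_2$ be monotone and continuous. Take $\varphi_i=\phi_i=0$ and
$$F_i(x,y)=\langle U_ix,y-x\rangle,\qquad G_i(x,y)=\langle V_ix,y-x\rangle.$$
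These bifunctions satisfy (A1)–(A4). The set $SSMEP$ consists of the points $x$ such that, for every $i$, $x$ solves the variational inequality for $U_i$ on $C_i$ and $Ax$ solves the one for $V_i$ on $Q_i$. Under the remaining hypotheses of Theorem 3.1, the sequence (3.1) converges strongly to the point nearest to $u$ among those solutions that are fixed by every $S_m$.

### 4.2 Application to Systems of Convex Minimization Problems

Take $F_i=G_i=0$, $D=H_1$, $S_m=I$ and $k_m=0$. The resolvents are then proximal mappings, so (3.1) is always defined. The set $\Gamma$ consists of the points $x$ such that, for every $i$, $x$ minimizes $\varphi_i$ on $C_i$ and $Ax$ minimizes $\phi_i$ on $Q_i$. If $\Gamma\ne\emptyset$ and the parameters are as in Theorem 3.1, then $x_n\to P_\Gamma u$. The sets $C_i$ and $Q_i$ may be unbounded.

## 5 Conclusion

The theorem of Karahan and Ugwunnadi follows from the definition of the resolvent, the residual estimate (3.2) and the identity (2.2). Keeping the term $\|u-z_n\|^2$ in that identity reduces strong convergence to the bound $\liminf E_n\ge\operatorname{dist}(u,\Gamma)^2$, which comes directly from weak compactness and demiclosedness.
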